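# Demand Response Without Feedback: Half of Every Expected Profile for Two-State Loads

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Restless bandit formulations of demand response rely on each dispatched load reporting whether it responded. We ask what can be delivered when nothing is reported. We use the two-state model of Taylor and Mathieu, in which dispatch never leaves a load more likely to be available than prolonged rest does, and we assume that loads start rested.**

**Suppose that dispatch is constrained stage by stage and that loads may always be dropped, as under a cap on their number. Then for every feedback policy there is a randomized open-loop schedule under which each load delivers, at each stage, exactly half as much in expectation. The fraction cannot be improved, even for one load. Under a cap, a linear program yields a schedule that earns at least half of the optimal finite-horizon revenue for arbitrary time-varying prices.**

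**For total discounted curtailment, the worst-case gain from feedback is exactly a factor of two under arbitrary stagewise constraints, and exactly three when constraints may couple stages.**

## I. INTRODUCTION

A load manager who requests a curtailment does not know in advance whether the load can provide it. Taylor and Mathieu [1] model this as a restless bandit problem [2] and derive an index policy driven by reports from the dispatched loads. They point out that such reports require communication infrastructure, and that often only a noisy aggregate is measured. Which of the services that a load population can provide with feedback can it still provide with none?

A service is more than a total, since curtailment is needed at particular times and places. We therefore study the *profile* of a policy, the expected curtailment of each load at each stage. We show that half of any feedback profile can be delivered in open loop, provided that loads start rested and the constraints are stagewise and allow loads to be dropped. The constant is independent of the transition probabilities because of an assumption made in [1]: a load that has just responded is no more likely to be available than a fully rested one.

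Known approximation guarantees for restless bandits, such as those of [3], use feedback. The gap between open-loop and feedback control under action-dependent observations is studied for linear-quadratic systems in [4]. We bound the achievable profiles from both sides by a leaky battery, in the spirit of the battery models for thermostatic loads in [5].

Our schedule draws random offers and accepts them with calibrated probabilities. This idea comes from contention resolution [6] and from Alaei's magician problem [7]. The closest results are the one-half guarantees for reusable resources in [8], [9], [10]. In those models, a request that finds a resource busy has no effect on it, and the corresponding special case of our guarantee is essentially known. In [1], by contrast, dispatching an unavailable load delays its recovery. A manager without feedback cannot avoid doing this, and the usual calibration can fail (Remark 1). We repair it by letting each acceptance depend on the *next* offer.

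For constraints that couple stages, we run the feedback policy on simulated responses. This is the random-walk strategy of [11], which loses a tight factor of two in submodular stochastic probing [12]. For the present loads its tight factor is three.

For initially rested loads satisfying the assumptions of [1], our contributions are:

- an open-loop schedule delivering exactly half of any feedback profile under downward-closed stagewise constraints, with a matching impossibility result;
- a linear programming implementation for a cap on the number of loads and arbitrary prices; and
- the tight factors two and three for discounted curtailment under general stagewise and intertemporal constraints, respectively.

Section II states the model. Section III proves the main result and gives the policy. Section IV treats other constraints, and Section V lists open questions.

## II. LOAD MODELING

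Load $i\in\{1,\dots,n\}$ has capacity $c_i>0$ and hidden state $x_i(t)\in\{0,1\}$, where $1$ means available. We write $u_i(t)=1$ if it is dispatched at stage $t$, and $u_i(t)=0$ otherwise. We omit $i$ when discussing one load. Given the past and the current actions, the loads move independently, and the probability that $x(t+1)=1$ is:

| | $x(t)=0$ | $x(t)=1$ |
|---|---|---|
| $u(t)=1$ | $\psi$ | $\gamma$ |
| $u(t)=0$ | $\rho$ | $\beta$ |

These parameters are known and may differ between loads. Set
$$\lambda=\beta-\rho,\qquad \mu=\gamma-\psi,\qquad d=\rho-\psi,\qquad \kappa=\lambda-\mu .$$
The conditional mean of $x(t+1)$ is then
$$\rho+\lambda x(t)-u(t)\bigl(d+\kappa x(t)\bigr). \tag{1}$$

We take $\rho>0$. The passive map $\phi y=\rho+\lambda y$ has fixed point $\chi=\rho/(1-\lambda)$. As in [1], we assume
$$\psi\le\gamma\le\chi,\qquad \psi\le\rho<\beta. \tag{2}$$
It follows that $0<\lambda<1$, $0\le d\le\rho$ and $\chi\le\beta$. Throughout, loads *start rested*: the $x_i(0)$ are independent with means $\chi_i$.

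A *feedback policy* chooses $u(t)$, possibly at random, from the past actions and the states that loads had when they were previously dispatched. The belief $y(t)$ is the conditional mean of $x(t)$ given this history. It equals $\chi$, $\phi^k\psi$ or $\phi^k\gamma$ for some $k\ge0$, so (2) gives
$$y(t)\le\chi. \tag{3}$$
An *open-loop schedule* is a possibly random action sequence, drawn in advance and independently of the loads.

The *profile* of a policy or schedule is $r_i(t)=\mathbb E[u_i(t)x_i(t)]$. The objective in [1] is the discounted curtailment
$$J=\sum_{t\ge0}\alpha^t\sum_i c_ir_i(t),\qquad 0\le\alpha<1 .$$
For any bounded sequence $f_t$,
$$\sum_{t\ge0}\alpha^tf_t=(1-\alpha)\sum_{T\ge1}\alpha^{T-1}\sum_{t<T}f_t. \tag{4}$$
Thus inequalities between partial sums carry over to $J$. Also, as $\alpha\to1$, $(1-\alpha)J$ tends to the long-run average whenever the latter exists.

## III. OPEN-LOOP DISPATCH

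### *A. Battery relaxation*

Consider one load, and write time as a subscript. Let $Y\in[\chi,1]$ be an upper bound on the manager's belief, and define
$$\sigma=\frac{\chi}{\chi+Y},\qquad \varepsilon=\kappa+\frac dY .$$
By (3) we may take $Y=\chi$ and $\sigma=1/2$. Other values of $Y$ are used in Remark 2. Note that $\varepsilon\ge0$, because $\varepsilon Y=(1-Y)(\rho-\psi)+Y(\beta-\gamma)$.

*Definition 1:* A sequence $r$ is *admissible* if, for all $t$,
$$0\le r_t\le\chi-\varepsilon b_t,\qquad\text{where } b_0=0,\quad b_{t+1}=\lambda b_t+r_t. \tag{5}$$

*Lemma 1:* The profile $r$ of any feedback policy is admissible, and $p_t=\mathbb E u_t$ satisfies $p_t\ge r_t/Y$.

*Proof:* We have $r_t=\mathbb E[u_ty_t]\le Yp_t$. Let $q_t=\mathbb Ex_t$. By (1),
$$\chi-q_{t+1}=\lambda(\chi-q_t)+dp_t+\kappa r_t\ge\lambda(\chi-q_t)+\varepsilon r_t .$$
Since $q_0=\chi$, induction gives $\chi-q_t\ge\varepsilon b_t$. Finally, $r_t\le q_t$. ■

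### *B. Achievability*

We now show that a fraction $\sigma$ of any admissible sequence can be delivered without observations, even if the load may only be dispatched at randomly offered stages.

*Lemma 2:* Let $r$ be admissible. Let the *offers* $o_t$ be independent Bernoulli variables with means $\pi_t=r_t/Y$, drawn independently of the load. There is an open-loop schedule with $u_t\le o_t$ and
$$\mathbb E[u_tx_t]=\sigma r_t\quad\text{for all }t.$$
It accepts an offer at stage $t$ with a probability that depends only on $t$ and $o_{t+1}$.

*Proof:* Define
$$L=\varepsilon+\frac d\chi=\kappa+\frac d{\sigma Y}\ge0,\qquad \ell_t=\chi-Lb_t,$$
and write $\ell_t^+=\max\{\ell_t,0\}$. Then $\ell_0=\chi$, and (5) gives
$$\ell_{t+1}=\rho+\lambda\ell_t-Lr_t,\qquad Lr_t\le d+\varepsilon\ell_t. \tag{6}$$

We will keep the mean availability at least $\sigma(Y+\ell_t)$. Delivering $\sigma r_t$ requires availability $\sigma Y$ when an offer arrives. The difficulty therefore lies in the stages with $\ell_t<0$, which we call *critical*.

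*1) Critical stages are isolated:* From (6) and $d\le\rho$,
$$\ell_{t+1}\ge(\lambda-\varepsilon)\ell_t .$$
If $\varepsilon\le\lambda$, no stage is critical, by induction. Hence, if $t+1$ is critical, then $L\ge\varepsilon>\lambda$ and
$$\ell_t>0,\qquad -\ell_{t+1}\le\varepsilon\ell_t. \tag{7}$$
In this case (6) also gives $Lr_t>\rho\ge d$ and $Lr_{t+1}<d$. Since $LY-d\ge\varepsilon Y>0$, we obtain $\pi_{t+1}<d/(LY)<1$ and
$$r_t>\frac dL,\qquad \frac{\pi_{t+1}}{1-\pi_{t+1}}\le\frac d{\varepsilon Y}. \tag{8}$$

*2) Conditional targets:* We define a target $r_t^j$, to be used when $o_{t+1}=j$. If $t+1$ is not critical, set $r_t^0=r_t^1=r_t$. If it is critical, set
$$r_t^1=r_t+\frac{\ell_{t+1}}L,\qquad r_t^0=r_t-\frac{\pi_{t+1}}{1-\pi_{t+1}}\,\frac{\ell_{t+1}}L .$$
The load is thus spared when an offer is about to follow, and used more otherwise. In both cases,
$$\pi_{t+1}r_t^1+(1-\pi_{t+1})r_t^0=r_t,\qquad \rho+\lambda\ell_t-Lr_t^1=\ell_{t+1}^+. \tag{9}$$

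We claim that
$$0\le r_t^j\le\pi_t(Y+\ell_t^+),\qquad j=0,1. \tag{10}$$
This is immediate if $t+1$ is not critical. Otherwise $r_t^0\ge r_t^1=(\rho+\lambda\ell_t)/L>0$, and (7) and (8) give
$$r_t^0-r_t\le\frac d{\varepsilon Y}\cdot\frac{\varepsilon\ell_t}L\le\frac{r_t\ell_t}Y=\pi_t\ell_t .$$

*3) The schedule:* We define the acceptance probabilities recursively. Those before stage $t$ determine the number
$$z_t=\mathbb E[x_t\mid o_t=1].$$
Conditioning on an offer means fixing that input of the construction, which makes sense even for a value of probability zero. We prove by induction that
$$\mathbb Ex_t\ge\sigma(Y+\ell_t),\qquad z_t\ge\sigma(Y+\ell_t^+). \tag{11}$$
At $t=0$ all four quantities equal $\chi$.

Assume (11) at stage $t$. If $o_t=1$ and $o_{t+1}=j$, dispatch the load, using a fresh coin, with probability
$$\frac{\sigma r_t^j}{\pi_tz_t}. \tag{12}$$
This lies in $[0,1]$ by (10) and (11). If $\pi_t=0$, both targets vanish and we take the probability to be zero.

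The earlier actions use only $o_0,\dots,o_t$, so $o_{t+1}$ is independent of $(x_t,o_t)$. Therefore
$$\mathbb E[u_tx_t\mid o_{t+1}=j]=\sigma r_t^j,\qquad \mathbb E[u_t\mid o_{t+1}=j]=\frac{\sigma r_t^j}{z_t}\le\frac{r_t^j}Y. \tag{13}$$
Substituting into (1), and using $d\ge0$ and $\rho+\lambda\sigma Y=\sigma(Y+\rho)$, we get
$$\begin{aligned}\mathbb E[x_{t+1}\mid o_{t+1}=j]&\ge\rho+\lambda\sigma(Y+\ell_t)-\Bigl(\frac dY+\kappa\sigma\Bigr)r_t^j\\&=\sigma\bigl(Y+\rho+\lambda\ell_t-Lr_t^j\bigr).\end{aligned}$$
By (6) and (9), averaging over $j$ gives the first inequality of (11) at stage $t+1$, and taking $j=1$ gives the second. Averaging the first identity in (13) gives $\mathbb E[u_tx_t]=\sigma r_t$. ■

The lemma also holds on a finite horizon, with both targets equal to $r_t$ at the last stage.

A set $\mathcal U\subseteq\{0,1\}^n$ is *downward closed* if $u\le v\in\mathcal U$ implies $u\in\mathcal U$. Examples include caps on the number of loads, payment budgets and limits on each feeder.

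*Theorem 1:* Let the loads satisfy (2) and start rested, and let each $\mathcal U_t$ be downward closed. For every feedback policy with $u(t)\in\mathcal U_t$ and profile $r$, there is a randomized open-loop schedule that obeys the same constraints with probability one and has profile exactly $r/2$.

*Proof:* Take $Y_i=\chi_i$. Independently for each $t$, draw $v(t)$ from the law of the policy's action $u(t)$. If $v_i(t)=1$, make an offer to load $i$ with probability $r_i(t)/(\chi_ip_i(t))$, which is at most one by Lemma 1.

The offers to load $i$ are then independent over time, with means $r_i(t)/\chi_i$, and $r_i$ is admissible. Apply Lemma 2 to each load. Dependence between the offers to different loads is immaterial, because each load is driven only by its own actions. The resulting action is at most $v(t)$, so it lies in $\mathcal U_t$. ■

*Remark 1 (Looking ahead):* Lemma 2 is false if acceptance probabilities depend on $t$ alone. Take $\psi=\gamma=0$, $\rho=1/2$ and $\beta=1$, so that $\chi=\varepsilon=1$. The sequence consisting of a long run of $1/3$ followed by $0,\,2/3,\,1/6$ is admissible. Delivering half of it without looking ahead forces
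$$z_{t+1}=\frac{1+z_t}2\Bigl(1-\frac{r_t}{2z_t}\Bigr).$$
The availability tends to $1/2$ during the run, and the next two values tend to $3/4$ and $35/72$. The final offer would have to be accepted with probability close to $36/35$.

*Remark 2 (The role of $\gamma\le\chi$):* The proofs use this assumption only through (3) and $\gamma\le\beta$. If $\chi<\gamma\le\beta$, they apply with $Y=\gamma$ and deliver the fraction $\chi/(\chi+\gamma)$. Against a manager who sees every current state, they apply with $Y=1$ and deliver $\chi/(1+\chi)$.

### *C. Tightness*

*Theorem 2:* For every $\eta>0$, there are a single initially rested load satisfying (2) and a feedback policy such that no open-loop schedule attains a fraction $1/2+\eta$ of the policy's long-run average curtailment. In particular, the fraction in Theorem 1 cannot be improved, even without dispatch constraints.

*Proof:* Take $\psi=0$, $\rho=\delta$, $\gamma=1-\delta$ and $\beta=1$, with $0<\delta<1$. Then $\chi=1$. Under a deterministic schedule, the mean state obeys $z_{t+1}=z_t+\delta(1-z_t-u_t)$. Hence
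$$z_{t+1}^2-z_t^2\le2\delta\bigl(\tfrac14-u_tz_t\bigr)+\delta^2,$$
and summing gives
$$\sum_{t<T}u_tz_t\le T\Bigl(\frac14+\frac\delta2\Bigr)+\frac1{2\delta}. \tag{14}$$
The bound extends to random schedules by averaging.

Now consider the policy that dispatches the load until it fails to respond, rests it for $\tau$ stages, and repeats. A cycle consists of $\tau$ passive stages, a run of responses with mean length $g=(1-(1-\delta)^\tau)/\delta$, and one failure. By the renewal-reward theorem, the long-run average is $g/(\tau+1+g)$. As $\delta\to0$ this tends to $\tau/(2\tau+1)$, which approaches $1/2$ for large $\tau$. The open-loop average in (14) is at most $1/4+\delta/2$. ■

### *D. Policy*

Suppose that at most $m$ loads may be dispatched per stage, the horizon is $H$, and curtailment by load $i$ at stage $t$ has price $P_i(t)$. No feedback policy needs to be computed.

1) Maximize $\sum_{t<H}\sum_iP_i(t)c_ir_i(t)$ subject to (5) for each load, with $Y_i=\chi_i$, and to $\sum_ir_i(t)/\chi_i\le m$ for each $t$. This is a linear program of size $O(nH)$.

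2) For each $t$, lay half-open intervals of lengths $r_i(t)/\chi_i$ end to end in $[0,m)$. Draw a fresh uniform $\omega\in[0,1)$. Make offers to the loads whose intervals contain one of $\omega,\omega+1,\dots,\omega+m-1$.

3) Accept offers according to (12). The numbers $z_t$ and $\mathbb Ex_t$ are computed by a forward recursion from (1) and the equalities in (13).

By Lemma 1, the value of the linear program bounds the expected revenue of every feedback policy. By Lemma 2, the schedule earns exactly half of that value in expectation.

*Remark 3 (Tracking):* If the cap need only hold in expectation, each load can draw its own offers. The loads are then independent, and the variance of the total curtailment at any stage is at most $\max_ic_i$ times its mean. The relative tracking error is therefore small whenever the target is large compared with a single load.

## IV. DISCUSSION

We now return to the objective $J$ and remove the restrictions on the constraints.

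### *A. Dispatching exactly $m$ loads*

The constraint in [1] is $\sum_iu_i(t)=m$, which does not allow offers to be declined. For the objective $J$, it suffices to resample the policy's actions and decline nothing.

*Lemma 3:* Let $p_t=\mathbb Eu_t$ and $r_t=\mathbb E[u_tx_t]$ come from a feedback policy. Let $z_t$ be the mean state when the load is instead dispatched independently with probabilities $p_t$. For every $T$,
$$R:=\sum_{t<T}r_t\le2S,\qquad\text{where } S:=\sum_{t<T}p_tz_t .$$

*Proof:* Let $a_t=\lambda-\kappa p_t=(1-p_t)\lambda+p_t\mu\ge0$. Define $w_T=0$ and $w_t=p_t+a_tw_{t+1}\ge0$. Then $\kappa w_t<1$. This is clear for $\kappa\le0$. For $\kappa>0$, backward induction gives $\kappa w_t\le\kappa p_t+a_t=\lambda$.

Let $q_t$ be the mean state under the policy, and let $C_t=r_t-p_tq_t$. By (1),
$$z_{t+1}=a_tz_t+\rho(1-p_t)+\psi p_t,$$
and $q_t$ obeys the same recursion with the additional term $-\kappa C_t$. Multiplying both recursions by $w_{t+1}$ and summing over $t<T$ gives
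$$S=\chi w_0+\sum_tw_{t+1}\bigl(\rho(1-p_t)+\psi p_t\bigr),\qquad R-S=\sum_t(1-\kappa w_{t+1})C_t .$$

Since $r_t\le q_t$ and $r_t\le\chi p_t$, we have $C_t\le\chi p_t(1-p_t)$. Also, $p_t(1-\kappa w_{t+1})=w_t-\lambda w_{t+1}$. Therefore
$$\begin{aligned}R-S&\le\chi\sum_t(1-p_t)(w_t-\lambda w_{t+1})\\&=\chi w_0+\rho\sum_t(1-p_t)w_{t+1}-\chi\sum_tp_t(w_t-w_{t+1})\\&\le S-\chi\sum_tp_t(w_t-w_{t+1}).\end{aligned}$$

It remains to show that the last sum is nonnegative. Put $h(w)=(1-\lambda)w/(1-\kappa w)$. The affine function
$$G(w)=p_t+(a_t-1)w=(1-\kappa w)\bigl(p_t-h(w)\bigr)$$
satisfies $G(w_{t+1})=w_t-w_{t+1}$ and $G(w_t)=a_tG(w_{t+1})$. So $(p_t-h(w))(w_t-w_{t+1})\ge0$ for all $w$ between $w_{t+1}$ and $w_t$. Consequently,
$$\sum_tp_t(w_t-w_{t+1})\ge\sum_t\int_{w_{t+1}}^{w_t}h(w)\,\mathrm dw=\int_0^{w_0}h(w)\,\mathrm dw\ge0. \qquad ■$$

*Theorem 3:* Let the loads satisfy (2) and start rested. Under arbitrary stagewise constraints $u(t)\in\mathcal U_t$, every feasible feedback policy has at most twice the value $J$ of some feasible deterministic schedule. The factor is tight for the constraint $\sum_iu_i(t)=m$, for every $m\ge1$.

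*Proof:* Draw each stage's action independently from the law of the policy's action. By Lemma 3 and (4), this feasible schedule earns at least half of the policy's value in expectation. Hence so does one of its realizations.

For tightness, take $2m$ copies of the load in Theorem 2, half with capacity $1$ and half with capacity $c$. Run the policy from that proof on each large load, and fill the remaining slots with small loads. By (14), every schedule satisfies
$$(1-\alpha)J\le m\Bigl(\frac14+\frac\delta2+\frac{1-\alpha}{2\delta}+c\Bigr).$$
Let $\alpha\to1$, then $c,\delta\to0$, and then $\tau\to\infty$. ■

### *B. Constraints across stages*

Contracts may limit the number or duration of events, and independent resampling can violate such limits. The *replay* of a feedback policy runs it on simulated loads and applies the resulting actions to the real ones. This open-loop schedule obeys every constraint on action sequences that the policy obeys.

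Given the simulated actions, the real load has mean state $z_t$, where
$$z_0=\chi,\qquad z_{t+1}=\rho+\lambda z_t-u_t(d+\kappa z_t).$$
By (2), $0\le z_t\le\chi$. Below, $x_t$ and $y_t$ refer to the simulated load.

*Lemma 4:* For every feedback policy and every $T$,
$$R:=\mathbb E\sum_{t<T}u_tx_t\le(1+\mu+\mu^2)S,\qquad\text{where } S:=\mathbb E\sum_{t<T}u_tz_t .$$

*Proof:* If $\mu=1$, then $x_t=z_t=1$ for all $t$, so assume $\mu<1$. Let $(x,y,z)$ be the values at one dispatch. Let $(y',z')$ be those at the next, after $\tau$ passive stages. Then
$$y'=f+gx,\qquad z'=f+gz,\qquad\text{where } f=\phi^\tau\psi,\quad g=\mu\lambda^\tau .$$
By (2), $g\le\mu\le\gamma\le\phi^\tau\gamma=f+g$. In particular, $z'\ge\mu z$. We claim that
$$y'-z'-\mu y'z'\le\mu x(1-z)-\mu^3z. \tag{15}$$

- If $x=1$, then $y'-z'=g(1-z)\le\mu(1-z)$ and $\mu y'z'\ge\mu^3z$.
- If $x=0$, the left side is $-gz-\mu fz'\le-(g+\mu^2f)z\le-\mu^3z$.

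Inequality (15) also holds with the primed values taken at the first dispatch and the unprimed values at the last dispatch before $T$. Its left side is then $-\mu\chi^2$, which is at most $-\mu^3z$ because $\mu^2\le\chi$ and $z\le\chi$.

We may therefore sum (15) cyclically along each sample path:
$$\sum_{t<T}u_t(y_t-z_t-\mu y_tz_t)\le\sum_{t<T}u_t\bigl(\mu x_t(1-z_t)-\mu^3z_t\bigr).$$
The history and the policy's randomization determine $u_t$ and $z_t$, so in expectation $x_t$ may be replaced by $y_t$. The terms in $y_tz_t$ cancel, leaving $(1-\mu)R\le(1-\mu^3)S$. ■

*Theorem 4:* Let the loads satisfy (2) and start rested, and let $\bar\mu=\max_i(\gamma_i-\psi_i)$. The value $J$ of any feedback policy is at most $1+\bar\mu+\bar\mu^2$ times that of its replay. Hence, under an arbitrary constraint on the action sequence, feedback gains at most a factor of three over the best feasible schedule. The constant three cannot be lowered.

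*Proof:* The upper bounds follow from Lemma 4 and (4).

For tightness, take $\psi=0$, $\beta=1$, $0<\gamma=\mu<1$ and unit capacity. Let the policy rest for one stage after each failure, and dispatch otherwise. Put $g=\mu(1-\rho)$.

The simulated and real states $(x,\tilde x)$ at successive dispatches form a Markov chain. It can reach $(0,0)$ from every state, so its stationary law is unique. Under that law, let $X=\mathbb Ex$, $Z=\mathbb E\tilde x$, $W=\mathbb E[x\tilde x]$ and $B=\rho(1-X)+g(Z-W)$. Stationarity gives
$$X=\mu X+\rho(1-X),\qquad Z=\mu W+B,\qquad W=\mu^2W+\rho B .$$
Solving these equations,
$$\frac XZ=\frac{(1+\mu)(1-g)+g\rho}{1-\mu^2+\mu\rho}\longrightarrow3-\rho\qquad(\mu\to1).$$
By the ergodic theorem and (4), the ratio of the policy's value $J_{\rm f}$ to its replay's value $J_{\rm r}$ tends to $X/Z$ as $\alpha\to1$. It can thus be made arbitrarily close to three.

Now take $n$ copies of this load and fix $\eta>0$. Declare an action sequence feasible if its open-loop value
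$$V=\sum_{i,t}\alpha^tu_i(t)z_i(t)$$
is at most $(1+\eta)nJ_{\rm r}$. No feasible schedule earns more than this amount.

With feedback, run the policy on each load, and stop dispatching permanently if the next action would take the partial sum of $V$ over the limit. Without stopping, $V$ is a sum of $n$ independent bounded terms, each of mean $J_{\rm r}$. The probability of stopping therefore tends to zero as $n\to\infty$, and this feasible policy earns $(1-o(1))nJ_{\rm f}$. Let $\eta\to0$. ■

The constraint in this example is contrived, and the bound is far below three when $\bar\mu$ is small. For $\gamma-\psi=0.1$, the value used in Fig. 1 of [1], the index policy of [1] keeps more than 90% of its value when every report is replaced by a simulated one.

### *C. Aggregate measurements*

A manager who sees the total response plus independent noise can be imitated by a feedback policy that generates the noise itself. The guarantees of Theorems 1, 3 and 4 therefore apply to any scheme that estimates load states from an aggregate meter, including the filtering approach suggested in [1]. For initially rested loads and the constraint used there, no such scheme earns more than twice as much as the best schedule that ignores the meter.

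## V. CONCLUDING REMARKS

For initially rested two-state loads satisfying (2), every feedback profile obeys a battery constraint, and half of every sequence obeying it can be delivered in open loop. One stage of lookahead in the random offers is enough, and no method can guarantee a larger fraction.

These results concern expected curtailment with known, time-invariant transition probabilities. We do not know the best constants when those probabilities vary over the day or when loads have more states. It would also be useful to find the exact factor for particular contracts, such as limits on the number or duration of events.
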